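\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tH}{\mathsf{H}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tC}{\mathsf{C}}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Exact Price of Incentive-Compatible\\ Reinforcement Learning from Human Feedback}
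\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much social welfare Reinforcement Learning from Human Feedback (RLHF) must give up to obtain truthful reports without paying its labelers. It is known that with $k$ labelers, a strategyproof algorithm can be forced down to a $1/k$ fraction of the optimum. We show that this collapse does not occur when truthfulness is required as a Bayes--Nash equilibrium among independent labelers. If utilities lie in $[0,1]$ and the optimal expected welfare is $w$, then for every policy class one can guarantee welfare $w^2$ when $w\le 1/2$, and $w-1/4$ otherwise. As $k$ grows, no equilibrium of any payment-free protocol guarantees more. For normalized utilities the optimal approximation ratio is $\Theta(1/\sqrt k)$, and for interim Nash welfare it is $e^{-1/e}$. Our main result is an algorithm that attains the welfare guarantee up to $\varepsilon$ with $\mathrm{poly}(k,d,1/\varepsilon)$ samples and planning calls in feature dimension $d$. It is exactly incentive compatible, although it never learns the distribution of the labelers. When rewards are estimated from $n$ Bradley--Terry comparisons, the guarantees hold up to an error of order $\sqrt{d/n}$.
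\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) trains one policy on the judgments of many people \cite{christiano}. When these people disagree, training is a collective decision \cite{conitzer}, and a labeler may do better by giving feedback that she does not believe. Payments can correct this, but they are often unavailable. How good a policy can be learned from self-interested labelers without them?

Kleine Buening, Gan, Mandal and Kwiatkowska \cite{source} formalized this question. They showed that a strategyproof algorithm, for which truthfulness is a dominant strategy, can be held to a $1/k$ fraction of the optimal welfare of $k$ labelers. They also proposed an approximately strategyproof median algorithm. It requires the feature vectors of the policies to form a hyperrectangle, and its suboptimality bound contains a term $\sqrt{d/k}$. Thus the bound is uninformative when the reward model has more parameters than there are labelers, and it does not cover restricted policy classes.

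We answer the question for all policy classes and dimensions under the other standard notion of truthfulness, Bayesian incentive compatibility (BIC). Labelers are drawn independently, and each should prefer to be truthful when the others are. For utilities in $[0,1]$, the answer is the function
\begin{equation}\label{eq:f}
f(w):=\max_{0\le\lambda\le 1/2}\,(2\lambda w-\lambda^2)=
\begin{cases} w^2, & 0\le w\le 1/2,\\ w-1/4, & 1/2\le w\le 1,\end{cases}
\end{equation}
evaluated at the optimal expected welfare $\OPT$. For example, suppose that some policy always satisfies everyone. A strategyproof algorithm may still be limited to welfare $2/k$, whereas a BIC mechanism achieves $3/4$.

Our contributions are the following.
\begin{itemize}[leftmargin=12pt]
\item We prove that no equilibrium of any payment-free protocol guarantees welfare above $f(\OPT)+O(1/\sqrt k)$ (Theorem~\ref{thm:lower}). We also show that dominant strategies remain limited to welfare $O(1/k)$ under a known i.i.d.\ prior (Proposition~\ref{prop:sp}).
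\item We convert any aggregation rule into a BIC mechanism in which a labeler who had expected utility $w_i$ keeps at least $f(w_i)$ (Theorem~\ref{thm:market}). This determines the worst-case suboptimality $1/4$, the approximation ratio $\Theta(1/\sqrt k)$, and the Nash welfare ratio $e^{-1/e}$ (Corollary~\ref{cor:price}).
\item We give an efficient algorithm, Promise and Repay, which sees the prior only through samples. With $\mathrm{poly}(k,d,1/\varepsilon)$ samples and planning calls:
\begin{itemize}[leftmargin=16pt]
\item[\bfseries a)] it is exactly BIC (Theorem~\ref{thm:bic});
\item[\bfseries b)] its welfare is at least $f(\OPT)-\varepsilon$ (Theorem~\ref{thm:welfare}).
\end{itemize}
Section~\ref{sec:labels} extends both guarantees to noisy pairwise comparisons.
\end{itemize}

\section{Related Work}

\paragraph{Strategic Feedback in RLHF.}
Several mechanisms for RLHF use payments \cite{park,sun}. Without payments, the closest work is \cite{source}. Wojtowicz et al.\ \cite{wojtowicz} also represent policies by a convex set of feature vectors. They show that voting by issues and random dictatorship are strategyproof in their model, and that the latter has unbounded distortion. Hao and Duan \cite{hao} obtain Bayesian truthfulness for scalar preferences under quadratic loss. These payment-free results do not give welfare guarantees for general policy classes.

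\paragraph{Mechanism Design without Money.}
Dominant strategies severely restrict voting with lotteries \cite{gibbard,range}. More is possible for private goods. Cole et al.\ \cite{cole} obtain a $1/e$ fraction of the Nash welfare by discarding resources, which has no counterpart for a shared policy. In one-sided matching, guarantees quadratic in the optimum and ratios of order $1/\sqrt k$ are known \cite{adamczyk,matching}. Bayesian mechanisms without money have been studied for few alternatives \cite{borgers,kim}, for many independent copies of one decision \cite{jackson}, and for many items with independent values \cite{halpern}. To our knowledge, no tight welfare bound was known for arbitrary outcome sets and arbitrary independent priors.

\paragraph{Bayesian Reductions.}
With payments, any algorithm can be made BIC by replacing each report with a surrogate that has the same distribution \cite{hl,bei,hkm}. Theorem~\ref{thm:market} combines this idea with the pseudo-market of Hylland and Zeckhauser \cite{hz}. The constant $e^{-1/e}$ also appears when market equilibria are compared with the optimal Nash welfare \cite{garg}. Surrogate reductions can be made exact from samples \cite{dughmi}, but black-box reductions need exponentially many queries in the dimension \cite{gergatsouli}. Our algorithm uses an optimization oracle and no surrogates. It borrows three ideas: implementing interim outcomes by mixtures of virtual welfare maximizers \cite{cdw}, steering by accumulated deficits \cite{blackwell,neely}, and adding corrections that depend on a single report \cite{agv}. Its new ingredient is a family of menus that can be honored simultaneously, on average, without money (Lemma~\ref{lem:telescope}).

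\section{Problem Formulation}

Consider an episodic Markov decision process (MDP) with horizon $H$, features $\phi(s,a)\in\R^d$, and an arbitrary policy class $\Pi$. Contextual bandits are the case $H=1$. A policy has feature vector $z(\pi):=\E_\pi[\sum_{\ell=1}^H\phi(s_\ell,a_\ell)]$. Algorithms may randomize, so we identify a lottery over policies with its expected feature vector in
\[
K:=\mathrm{conv}\{z(\pi):\pi\in\Pi\}.
\]
We assume that $K$ is compact and write $h(v):=\max_{z\in K}\ip vz$.

\paragraph{Labelers.}
Labeler $i\in[k]$ has a private \emph{type} $\theta_i\in\R^d$. Her reward is $\ip{\theta_i}{\phi(s,a)}$, so her utility for $z\in K$ is $\ip{\theta_i}z$.

\begin{assumption}
The types are independent, with $\theta_i\sim P_i$, and lie in $\Theta:=\{\theta: 0\le\ip\theta z\le1\text{ for all }z\in K\}$.
\end{assumption}

We write $P:=P_1\times\dots\times P_k$. Bounded utilities can be brought into $[0,1]$ by rescaling and adding a constant feature. A type is \emph{normalized} if its minimum over $K$ is $0$ and its maximum is $1$.

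\paragraph{Strategic Reporting.}
Until Section~\ref{sec:labels}, labelers report types directly. A \emph{mechanism} is a randomized map $M:\Theta^k\to K$. The \emph{interim outcome} of the report $\theta'$ and the \emph{interim utility} of the type $\theta$ are
\[
Z_i^M(\theta'):=\E[M(\theta',\theta_{-i})],\qquad U_i^M(\theta):=\ip\theta{Z_i^M(\theta)}.
\]
The expectation is over $\theta_{-i}\sim P_{-i}$ and the randomness of $M$, including any samples that it draws.

\begin{definition}[Bayesian Incentive Compatibility]
$M$ is $\varepsilon$-BIC if $U_i^M(\theta)\ge\ip\theta{Z_i^M(\theta')}-\varepsilon$ for all $i$ and all $\theta,\theta'\in\Theta$. It is BIC if this holds with $\varepsilon=0$.
\end{definition}

Strategyproofness asks for the same inequality at every fixed $\theta_{-i}$.

\paragraph{Learning Objective.}
The welfare of $M$ and the optimal welfare are
\[
\W(M):=\frac1k\sum_{i=1}^k\E\,U_i^M(\theta_i),\qquad
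\OPT:=\E\max_{z\in K}\frac1k\sum_{i=1}^k\ip{\theta_i}z .
\]
The benchmark chooses the best policy for the realized labelers and ignores incentives. The suboptimality is $\SubOpt(M):=\OPT-\W(M)$, and the approximation ratio is $\W(M)/\OPT$. We also consider the interim Nash welfare $\NW(M):=\exp\big(\frac1k\sum_i\E\ln U_i^M(\theta_i)\big)$.

\subsection{A Prior Does Not Rescue Strategyproof RLHF}

The impossibility result of \cite{source} concerns a worst-case profile. A theorem of Gibbard \cite{gibbard} implies that it persists on average, for protocols with finitely many messages. The $2^n$ ways of labeling $n$ comparisons are one such message set.

\begin{proposition}\label{prop:sp}
For every $k\ge2$ there is a bandit instance with i.i.d.\ labelers and $\OPT\ge1-1/k$ with the following property. If a protocol has finite message sets and gives every labeler a dominant strategy for every $\theta\in\Theta$, then its welfare under these strategies is at most $2/k$.
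\end{proposition}

The improvements below therefore come from the incentive notion, and not from averaging the objective.

\subsection{Inherent Limitations of Incentive-Compatible RLHF}

\begin{theorem}\label{thm:lower}
Let $k\ge2$. Each of the following holds on some bandit instance with $d=3k+1$ and at most three types per labeler, all normalized.
\begin{enumerate}[label=(\alph*)]
\item For any given $w\in(0,1]$ and $\varepsilon\ge0$ with $\delta:=\sqrt{1/k+\varepsilon}<1$, we have $|\OPT-w|\le2\delta$, and every $\varepsilon$-BIC mechanism has $\W\le f(w)+4\delta$.
\item Every BIC mechanism has approximation ratio at most $12/\sqrt k$.
\item Some mechanism has $\NW\ge1-1/\sqrt k$, but every BIC mechanism has $\NW\le e^{-1/e}+O(1/\sqrt k)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
A policy can favor a $p$ fraction of the labelers. Each labeler cares strongly about being favored with probability $p$, and cares slightly otherwise. Those who care slightly will imitate those who care strongly unless they are favored almost as often. Hence the strong types contribute about $p^2$ to the welfare instead of $p$.
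\end{proof}

The proof only uses deviations in which one type imitates another type in the support. It therefore applies to every Bayes--Nash equilibrium of every payment-free protocol, interactive or not. Part (a) also applies to the $\varepsilon$-strategyproof algorithms defined in \cite{source}.

\section{The Exact Price of Incentive Compatibility}

We first match Theorem~\ref{thm:lower} for a known prior with finite support, without regard to computation. The guarantee holds for each labeler separately and for any target rule.

\begin{theorem}\label{thm:market}
Let $P$ have finite support and let $A$ be any mechanism. There are a BIC mechanism $M$ and functions $p_i\ge0$ with $\E\,p_i(\theta_i)\le1$ such that
\[
U_i^M(\theta)\ge\min\{1,1/p_i(\theta)\}\,U_i^A(\theta)
\]
for every $i$ and every $\theta$ in the support of $P_i$. Consequently, for every $i$,
\[
\E\,U_i^M(\theta_i)\ge f\big(\E\,U_i^A(\theta_i)\big)
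\qquad\text{and}\qquad
\E\ln U_i^M(\theta_i)\ge\E\ln U_i^A(\theta_i)-1/e .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Each labeler spends one unit of artificial currency on a lottery over inputs to $A$. Prices are set so that her input has distribution $P_i$, and so her choice does not change the problem that the others face. She can always afford her true type with probability $\min\{1,1/p_i(\theta)\}$.
\end{proof}

\begin{corollary}\label{cor:price}
Let $P$ have finite support. Each of the following is achieved by some BIC mechanism:
\begin{enumerate}[label=(\alph*)]
\item welfare at least $f(\OPT)$, and hence suboptimality at most $1/4$;
\item approximation ratio at least $\min\{1/2,\,1/\sqrt{\min\{k,d+1\}}\}$, if all types are normalized;
\item at least an $e^{-1/e}\approx0.692$ fraction of the largest Nash welfare of any mechanism.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:lower}, the function $f$ and the constants $1/4$ and $e^{-1/e}$ cannot be improved uniformly in $k$. For normalized types, the worst-case ratio is $\Theta(1/\sqrt k)$ as a function of $k$, and $\Theta(1/\sqrt d)$ as a function of $d$.

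\begin{remark}[Nonlinear Rewards]
Theorem~\ref{thm:market} does not depend on $d$. It therefore covers arbitrary reward functions with returns in $[0,1]$, since the finitely many reward functions in the support can themselves serve as features.
\end{remark}

The loss is smaller when the labelers outnumber the features. The next result gives its order for all $k$ and $d$. In particular, a term $\sqrt{d/k}$ as in \cite{source} is unavoidable for BIC mechanisms, even on hyperrectangles.

\begin{proposition}\label{prop:rate}
For $k,d\ge2$, the worst case over finitely supported instances of the smallest suboptimality of a BIC mechanism is $\Theta(\min\{1,\sqrt{d/k}\})$. The lower bound holds when $K$ is a hyperrectangle.
\end{proposition}

\section{Exact Incentive Compatibility from Samples: Promise and Repay}

Theorem~\ref{thm:market} needs the exact prior and a market equilibrium with one good per type, and a discretization of $\Theta$ can have exponentially many types. We now remove both requirements. The priors are arbitrary, and we access them only through independent samples.

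\paragraph{Planning Oracle.}
We use a deterministic, measurable oracle that maximizes a linear function over $K$ subject to at most one linear constraint. It returns a lottery over policies and its feature vector. For a tabular MDP with unrestricted policies, this is a linear program over occupancy measures. Let $\opt(v)$ be its unconstrained maximizer of $\ip v\cdot$.

Let $V:=\mathrm{span}(K-K)$ and $\zeta:=1/(8d^2)$. After a change of coordinates (Lemma~\ref{lem:spanner}), we may assume that $K$ has diameter at most $1$ and that we know a point $z^\circ$ with
\begin{equation}\label{eq:ball}
z^\circ+v\in K\qquad\text{for all }v\in V\text{ with }\|v\|\le\zeta .
\end{equation}

\paragraph{Promises and Debts.}
The algorithm runs $T$ internal rounds. In round $t$ it \emph{promises} labeler $i$ her favorite point $q_i^t$ from a menu that does not depend on any report. The $k$ promises conflict, so it selects a policy $x^t$ that maximizes the sum of its current \emph{debts} $b_i^t$, read as reward parameters. It then computes the policy $y_i^t$ that it would have selected if the other labelers were fresh samples. The shortfall $q_i^t-y_i^t$, scaled by a step size, is added to the debt. The output is the average of the selected policies, with a small correction that repays what is left.

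The menus must be generous enough to give high welfare, yet restrictive enough to keep the debts small. Labeler $i$ may choose any point that costs at most $\lambda^2$ in a hybrid objective. This objective represents the labelers before her by sampled debts, and those after her by sampled rewards. For $\varepsilon\in(0,1]$, set
\[
\eta:=\varepsilon/4,\qquad T:=\big\lceil 49k^6/(\eta^7\zeta^4)\big\rceil,\qquad \Lambda:=2kT\sqrt{\eta T}/\eta .
\]

\begin{algorithm}[t]
\caption{Promise and Repay}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} reports $\theta_1,\dots,\theta_k\in\Theta$ and sample access to $P$
\STATE let $\hat w$ be the average of $\frac1k h(\sum_i\xi_i)$ over $T$ samples $\xi\sim P$, and set $\lambda:=\min\{\hat w,1/2\}$
\STATE set $b_i^1(\cdot):=0$ for all $i$, and $S_0:=0$
\FOR{$t=1,\dots,T$}
\STATE draw a fresh profile $\xi^t\sim P$; set $\beta_j^t:=b_j^t(\xi_j^t)$ and $S_t:=S_{t-1}+\sum_j\|\beta_j^t\|$
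\STATE for every $i$, form the menu
\[
K_i^t:=\{z\in K:\ip{g_i^t}z\ge h(g_i^t)-\lambda^2\},\qquad g_i^t:=\sum_{j<i}\beta_j^t+2\lambda\sum_{j>i}\xi_j^t
\]
\STATE for every $i$, define the following functions of $\theta\in\Theta$:
\begin{gather*}
q_i^t(\theta):=\argmax_{z\in K_i^t}\ip\theta z,\qquad y_i^t(\theta):=\opt\Big(b_i^t(\theta)+\sum_{j\ne i}\beta_j^t\Big),\\
b_i^{t+1}(\theta):=b_i^t(\theta)+\eta\big(q_i^t(\theta)-y_i^t(\theta)\big)
\end{gather*}
\STATE select $x^t:=\opt\big(\sum_i b_i^t(\theta_i)\big)$
\ENDFOR
\STATE let $\tau$ be the first $t$ with $S_t>\Lambda$, or $\tau:=T$ if there is none
\STATE \textbf{return} a policy drawn from the lottery
\[
\hat z:=\frac{1-\eta}T\Big(\sum_{t\le\tau}x^t+(T-\tau)z^\circ\Big)+\eta\Big(z^\circ+\frac{1-\eta}{\eta^2T}\sum_{i=1}^k b_i^{\tau+1}(\theta_i)\Big)
\]
\end{algorithmic}
\end{algorithm}

The functions of labeler $i$ in Algorithm~\ref{alg} are only evaluated at the $T+1$ points $\theta_i,\xi_i^1,\dots,\xi_i^T$. The algorithm therefore uses $2T$ samples from each $P_i$, $O(kT^2)$ oracle calls, and polynomially many arithmetic operations, where $T=O(k^6d^8/\varepsilon^7)$. We have not optimized the exponents.

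\subsection{Exact Incentive Compatibility}

\begin{theorem}\label{thm:bic}
For all reports and samples, the output $\hat z$ of Algorithm~\ref{alg} lies in $K$. For every product prior $P$, the algorithm is BIC.
\end{theorem}

\begin{proof}[Proof Sketch]
To labeler $i$, the other labelers are distributed like the fresh samples, so $x^t$ and $y_i^t$ have the same expectation. After repayment, her report affects her interim outcome only through the promises, and the truth maximizes the value of each promise. The cutoff $\tau$ depends only on the samples. It bounds the debt of every possible report, so repayment is always feasible.
\end{proof}

\subsection{Social Welfare Maximization}

\begin{theorem}\label{thm:welfare}
For every product prior $P$, Algorithm~\ref{alg} has welfare at least $f(\OPT)-\varepsilon$. In particular, its suboptimality is at most $1/4+\varepsilon$.
\end{theorem}

\begin{proof}[Proof Sketch]
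Replace rewards by debts one labeler at a time. The resulting sum telescopes, and shows that the squared debts can grow only to the extent that the promised welfare exceeds $2\lambda\OPT-\lambda^2$, up to a step-size term. Squared debts are nonnegative, so the promises have high welfare. Promised welfare is at most $1$, so the debts grow like $\sqrt T$ and the cutoff is rarely reached.
\end{proof}

The algorithm is the same for every $P$. The labelers therefore need not know the prior or agree on it, and their types may be correlated through an unknown population.

\begin{corollary}\label{cor:population}
Suppose that, conditionally on a hidden variable $\omega$, the type profile and the sampled profiles are independent draws from a product distribution $P^\omega$. If the other labelers are truthful, then truthful reporting is optimal for a labeler whatever she believes about $\omega$. For any distribution of $\omega$, the welfare is at least $f(\OPT)-\varepsilon$.
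\end{corollary}

Some access to the population is necessary. A mechanism that uses no samples and is BIC for every product prior is BIC for point masses, and is thus strategyproof.

\section{Extension to Pairwise Comparisons}\label{sec:labels}

We return to the offline feedback model of \cite{source}. Labeler $i$ sees $n$ fixed pairs of trajectories with feature differences $v^{i,1},\dots,v^{i,n}$. If she is truthful, she prefers the first trajectory of pair $j$ with probability $\sigma(\ip{\theta_i}{v^{i,j}})$, independently across pairs, where $\sigma$ is the logistic function. Types lie in $\Theta_B:=\{\theta\in\Theta:\|\theta\|\le B\}$, and $\Sigma_i:=\frac1n\sum_j v^{i,j}(v^{i,j})^\top$ is positive definite. Define
\[
\gamma:=\min_{i,\,j,\,\theta\in\Theta_B}\sigma'(\ip\theta{v^{i,j}}),\qquad
\kappa_i:=\max_{z\in K}\|z\|_{\Sigma_i^{-1}},\qquad
\Delta_i:=\frac{\kappa_i}\gamma\sqrt{\frac dn}.
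\]
Here $\kappa_i$ is the uniform coverage coefficient of \cite{source}.

We compute each labeler's maximum likelihood estimate (MLE) over $\Theta_B$ and pass it to Algorithm~\ref{alg}. The samples for labeler $i$ are the MLEs of $2T$ earlier labelers, drawn independently from $P_i$, who answered the same comparisons truthfully.

\begin{theorem}\label{thm:labels}
If the others label truthfully, then labeler $i$ gains at most $2\Delta_i$ in expectation from any labeling strategy, whatever her type. If everyone labels truthfully, the welfare is at least
\[
f(\OPT)-\varepsilon-\frac2k\sum_{i=1}^k\Delta_i .
\]
\end{theorem}

The incentive error has the same order as in \cite{source}. It holds in expectation over the other labelers, and needs no assumption on the shape of $K$. The statistical term in the welfare bound has no factor $k$, but it uses uniform coverage where \cite{source} uses coverage of the optimal policy.

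\section{Discussion}

Among independent labelers, truthfulness without payments costs a quarter of the utility range in the worst case. This guarantee is attainable with polynomially many samples and planning calls, for every policy class. Since the proofs use only the convexity of $K$, they apply to any collective decision among expected-utility maximizers.

The results have limits. Truthfulness is an equilibrium, and we do not exclude other equilibria. The samples are assumed to be free of manipulation and hidden from the labelers, and the polynomial bound is too large for practical use. The main open question is whether $f$ remains achievable under arbitrary correlation between labelers, beyond the setting of Corollary~\ref{cor:population}.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sp}}

We use the following theorem of Gibbard \cite{gibbard}. Consider a game form with finite strategy sets whose outcomes are lotteries over finitely many alternatives, and suppose that every player has a dominant strategy for every utility vector. Then there are subsets of the strategy sets, still containing a dominant strategy for every utility vector, on which the game form is a fixed mixture of \emph{unilateral} and \emph{duple} game forms. A unilateral form depends on one player only. A duple form only selects from a fixed pair of alternatives.

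Take one context and $d$ actions with the unit vectors as features, so that $\Theta=[0,1]^d$. Let all entries $\theta_{i,a}$ be independent $\mathrm{Beta}(1,k-1)$ variables. They have mean $1/k$ and positive density on $(0,1)$. Thus $\OPT\to1$ as $d\to\infty$, and we fix $d$ with $\OPT\ge1-1/k$.

Every message in the support of a dominant mixed strategy is dominant. Two messages that are both dominant for $\theta_i$ give equal utility against every profile of other messages. Unless they always induce the same lottery, this confines $\theta_i$ to one of finitely many hyperplanes. Almost surely, then, we can replace each labeler's message by a dominant one from Gibbard's subset, chosen as a function of her type, without changing the outcome.

The action chosen by a unilateral component is independent of the types of $k-1$ labelers, so its welfare is at most $1/k+1/k$. A duple component on $\{a,a'\}$ gives labeler $i$ at most $\E[\theta_{i,a}+\theta_{i,a'}]=2/k$. \qed

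\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance.}
Fix $0<p\le w\le1$ and $\delta\in(0,1)$. There is one context. The actions are the sets $S\subseteq[k]$ with $|S|\le\lceil pk\rceil$, together with actions $a_i^+$ and $a_i^-$ for each $i$. The features are the constant $1$ and, for each $i$, three indicators: $x_i$ that the action is a set containing $i$, and $x_i^\pm$ that it is $a_i^\pm$. Every action satisfies
\begin{equation}\label{eq:capacity}
\sum_i x_i\le pk+1,\qquad\sum_i(x_i^++x_i^-)\le1 .
\end{equation}
Labeler $i$ has reward $c+vx_i+(1-c)x_i^+-cx_i^-$, where $(c,v)$ equals
\[
\tH=(0,1),\qquad\tC=(1-\delta,\delta),\qquad\tL=(0,\delta)
\]
with probabilities $p$, $w-p$ and $1-w$, respectively. Every reward lies in $[0,1]$, equals $1$ at $a_i^+$, and equals $0$ at $a_i^-$.

Let $N$ be the number of labelers of type $\tH$, and let $A$ choose a uniformly random set of $\min\{N,\lceil pk\rceil\}$ of them. Since $\E(N-pk)_+=\frac12\E|N-pk|\le\frac12\sqrt{pk}$,
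\begin{equation}\label{eq:served}
\tfrac1k\E\min\{N,\lceil pk\rceil\}\ge p-\tfrac12\sqrt{p/k}.
\end{equation}
Under $A$, type $\tC$ gets $1-\delta$. Under any mechanism, type $\tL$ contributes at most $\delta+1/k$ to the welfare. Therefore
\begin{equation}\label{eq:optrange}
w-\tfrac12\sqrt{p/k}-(w-p)\delta\le\OPT\le w+\delta+1/k .
\end{equation}

\paragraph{Incentive constraints.}
Fix an $\varepsilon$-BIC mechanism. Let $X_i(s)$ and $X_i^\pm(s)$ be the interim expectations of $x_i$ and $x_i^\pm$ when $i$ reports $s$, and let $\bar X:=\frac1k\sum_iX_i(\tH)$. The constraint that a type $s=(c,\delta)$ gains at most $\varepsilon$ by reporting $\tH$ implies
\begin{equation}\label{eq:mimic}
X_i(\tH)\le X_i(s)+\frac{X_i^+(s)+cX_i^-(\tH)+\varepsilon}\delta .
\end{equation}
This also holds trivially for $s=\tH$. Average over $s\sim P_i$ and over $i$, and multiply by $p$. Using $pX_i^-(\tH)\le\E x_i^-$ and \eqref{eq:capacity}, we obtain
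\begin{equation}\label{eq:xbar}
p\bar X\le p^2+\frac1k+\frac{1/k+\varepsilon}\delta .
\end{equation}

\paragraph{Part (a).}
Take $p=\min\{w,1/2\}$ and $\delta=\sqrt{1/k+\varepsilon}$. Then \eqref{eq:optrange} gives $|\OPT-w|\le2\delta$. Type $\tC$ contributes at most $w-p$ to the welfare. Types $\tH$ and $\tL$ together contribute at most $p\bar X+\delta+1/k$. By \eqref{eq:xbar},
\[
\W\le p^2+w-p+2\delta+2/k\le f(w)+4\delta .
\]

\paragraph{Part (b).}
Take $p=w=\delta=1/\sqrt k$ and $\varepsilon=0$. By \eqref{eq:optrange}, $\OPT\ge p/2$. Type $\tC$ does not occur, so \eqref{eq:mimic} holds with $c=0$ and gives $\bar X\le p+1/k+1/(k\delta)\le3/\sqrt k$. Hence
\[
\W\le p\bar X+\delta(p+1/k)+1/k\le6/k\le(12/\sqrt k)\,\OPT .
\]

\paragraph{Part (c).}
Take $p=1/e$, $w=1$, $\delta=1/\sqrt k$ and $\varepsilon=0$. By symmetry and \eqref{eq:served}, $U_i^A(\tH)\ge1-\frac12\sqrt{e/k}\ge1-\delta$. Since $U_i^A(\tC)=1-\delta$, we have $\NW(A)\ge1-\delta$. For a BIC mechanism $M$, we use $U_i^M(\tC)\le1$, the AM--GM inequality and \eqref{eq:xbar}:
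\[
\NW(M)\le\Big(\frac1k\sum_iU_i^M(\tH)\Big)^p\le\Big(\bar X+\frac1{pk}\Big)^p\le\big(1/e+O(\delta)\big)^{1/e}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:market}}

The following inequality is also used in the analysis of Algorithm~\ref{alg}. We read $1/0$ as $\infty$.

\begin{lemma}\label{lem:scalar}
For $u\in[0,1]$, $\lambda\in[0,1/2]$ and $p\ge0$, we have $\min\{1,1/p\}\,u\ge2\lambda u-\lambda^2p$.
\end{lemma}
\begin{proof}
If $p\le1$, use $u\ge2\lambda u$. If $p>1$, use $u/p+\lambda^2p\ge2\lambda\sqrt u\ge2\lambda u$.
\end{proof}

The next lemma is the existence theorem of \cite{hz} with arbitrary masses. We include a proof for completeness.

\begin{lemma}\label{lem:hz}
Let $Q$ be a distribution with full support on a finite set $S$, and let $u_\theta\in\R^S$ for $\theta\in S$. There are prices $p\in\R_{\ge0}^S$ with $\min_sp(s)=0$ and lotteries $a_\theta$ on $S$ such that $\sum_\theta Q(\theta)a_\theta=Q$, and each $a_\theta$ maximizes $\ip{u_\theta}a$ among lotteries $a$ with $\ip pa\le1$.
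\end{lemma}
\begin{proof}
Fix $C>1/\min_sQ(s)$. For $r\in[0,C]^S$, let $p_r(s):=r(s)-\min_{s'}r(s')$. The set of lotteries with $\ip{p_r}a\le1$ contains a lottery of cost zero, so it varies continuously with $r$. By Berge's theorem, the set of maximizers of $\ip{u_\theta}\cdot$ over it is upper hemicontinuous in $r$. It is also nonempty and convex.

Kakutani's theorem now gives $r$ and maximizers $a_\theta$ such that $r$ maximizes $\ip rD$ over $[0,C]^S$, where $D:=\sum_\theta Q(\theta)a_\theta-Q$. The entries of $D$ sum to zero. If $D\ne0$, there are $s,s'$ with $D(s)>0>D(s')$. Then $r(s)=C$ and $r(s')=0$, so $p_r(s)=C$. The average expenditure is then at least $CQ(s)>1$, a contradiction. Hence $D=0$, and we take $p=p_r$.
\end{proof}

\paragraph{The mechanism.}
For each $i$, apply Lemma~\ref{lem:hz} to $Q=P_i$ and $u_\theta(s)=\ip\theta{Z_i^A(s)}$. This gives prices $p_i$ and lotteries $a_{i,\theta}$. For $\theta\in\Theta$ outside the support, let $a_{i,\theta}$ be an optimal lottery from the same budget set. The mechanism $M$ draws $s_i\sim a_{i,\theta_i}$ independently and returns $A(s_1,\dots,s_k)$.

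If the other labelers are truthful, then $s_{-i}\sim P_{-i}$. Hence $Z_i^M(\theta')=\sum_sa_{i,\theta'}(s)Z_i^A(s)$. Every report buys an affordable lottery and the truthful report buys a best one, so $M$ is BIC.

\paragraph{Utilities.}
Averaging the budget constraints gives $\E\,p_i(\theta_i)\le1$. A type $\theta$ in the support can afford the lottery that selects $\theta$ with probability $\min\{1,1/p_i(\theta)\}$ and a zero-price element otherwise. Utilities are nonnegative, so $U_i^M(\theta)\ge\min\{1,1/p_i(\theta)\}U_i^A(\theta)$.

By Lemma~\ref{lem:scalar}, $\E U_i^M\ge2\lambda\E U_i^A-\lambda^2$ for all $\lambda\in[0,1/2]$, so $\E U_i^M\ge f(\E U_i^A)$. Finally, $\ln p\le p/e$ gives $\ln\min\{1,1/p\}\ge-p/e$. Taking expectations proves the logarithmic bound. \qed

\subsection{Proof of Corollary~\ref{cor:price}}

For (a) and (c), apply Theorem~\ref{thm:market} to a mechanism that maximizes $\W$ or $\NW$, respectively. In (a), average over the labelers, using that $f$ is convex by \eqref{eq:f} and that $f(w)\ge w-1/4$.

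For (b), let $m:=\min\{k,d+1\}$. Random dictatorship is BIC and has welfare at least $1/k$. Returning the centroid $c$ of $K$ is also BIC. The Minkowski--Radon inequality states that $c-(z-c)/d\in K$ for all $z\in K$. Nonnegativity of utilities then gives $\ip\theta c\ge h(\theta)/(d+1)=1/(d+1)$. So some BIC mechanism has welfare at least $\max\{f(\OPT),1/m\}$. If $\OPT\ge1/2$, this is at least $\OPT/2$. Otherwise it is at least the geometric mean of $\OPT^2$ and $1/m$, which is $\OPT/\sqrt m$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

\paragraph{Upper bound.}
By John's theorem, $V=\mathrm{span}(K-K)$ has a Euclidean norm in which $K-K$ contains the unit ball and lies in the ball of radius $\sqrt d$. Every $\theta\in\Theta$ has norm at most $1$ as a functional on $V$. Let $\bar\theta:=\frac1k\sum_i\theta_i$. The constant mechanism that returns a maximizer $\bar z$ of $\E\ip{\bar\theta}z$ is BIC. By independence, its suboptimality is at most
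\[
\E\max_{z\in K}\ip{\bar\theta-\E\bar\theta}{z-\bar z}\le\sqrt d\;\E\|\bar\theta-\E\bar\theta\|\le\sqrt{d/k}.
\]
Corollary~\ref{cor:price} gives the bound $1/4$.

\paragraph{Lower bound.}
Let $m:=\min\{d-1,\lfloor k/2\rfloor\}$ and $\ell:=2\lfloor k/(2m)\rfloor\ge k/(2m)$. Take $K=\{1\}\times[-\frac12,\frac12]^m$, padded with zero coordinates, and form $m$ groups of $\ell$ labelers. Labeler $i$ in group $j$ has utility $\frac12+s_iv_ix_j$ at the point $(1,x)$. The signs $s_i\in\{\pm1\}$ are fixed and sum to zero in each group, and the private value $v_i$ is uniform on $\{\frac12,1\}$. Any remaining labelers have constant utility $\frac12$.

The two incentive constraints of labeler $i$ force $\E[x_j\mid v_i]$ to be constant. Hence $\E[s_iv_ix_j]=\frac34s_i\E x_j$, and every BIC mechanism has welfare exactly $\frac12$. Within a group, $4\sum_is_iv_i$ is a sum of $\ell$ independent uniform signs. By Khintchine's inequality, its expected absolute value is at least $\sqrt{\ell/2}$. Thus
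\[
\OPT-\frac12\ge\frac m{8k}\sqrt{\frac\ell2}\ge\frac1{16}\sqrt{\frac mk},
\]
and $m\ge\min\{d,k\}/3$. \qed

\subsection{Proof of Theorem~\ref{thm:bic}}

We assume that $K$ is not a single point, and first justify the change of coordinates.

\begin{lemma}\label{lem:spanner}
With $O(d^2\log(d+1))$ oracle calls, one can find coordinates in which $K$ has diameter at most $1$, and a point $z^\circ$ satisfying \eqref{eq:ball}. Each point in \eqref{eq:ball} is an explicit mixture of at most $d+1$ oracle outputs.
\end{lemma}
\begin{proof}
To find $V$, repeatedly maximize and minimize a direction orthogonal to all vectors found so far. Each step yields a new independent vector in $V$ or in $V^\perp$, so $2d$ calls suffice. Let $m:=\dim V$ and fix an oracle output $z_0$.

The barycentric spanner algorithm \cite{ak} uses $O(m^2\log(m+1))$ linear optimizations to find $z_1,\dots,z_m\in K$ such that every $z\in K$ equals $z_0+\sum_jc_j(z_j-z_0)$ with all $|c_j|\le2$. Apply an invertible linear map that sends $z_j-z_0$ to $e_j/(4\sqrt m)$, and apply its inverse transpose to the types. Utilities are unchanged, and $K$ has diameter at most $1$.

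Let $z^\circ$ be the average of $z_0,\dots,z_m$. If $v=\sum_jc_j(z_j-z_0)$ has norm at most $\zeta$, then $\sum_j|c_j|\le4m\zeta\le1/(m+1)$. So $z^\circ+v$ is a convex combination of $z_0,\dots,z_m$.
\end{proof}

From now on we condition on $\lambda$, which is independent of the reports and of $\xi^1,\dots,\xi^T$. Let $\mathcal F_t$ be generated by $\xi^1,\dots,\xi^t$. The functions $b_i^t$ and the event $\{\tau\ge t\}$ are $\mathcal F_{t-1}$-measurable. Neither the menus nor $\tau$ depend on the reports.

\begin{lemma}\label{lem:debt}
For all samples, all $i$ and all $\theta\in\Theta$, we have $b_i^{\tau+1}(\theta)\in V$ and $\|b_i^{\tau+1}(\theta)\|\le\zeta\eta^2T/k$.
\end{lemma}
\begin{proof}
Each update lies in $V$ and has norm at most $\eta$. In particular, $\|\beta_j^t\|\le\eta T$. Since $S_{\tau-1}\le\Lambda$, this gives $S_\tau\le\Lambda+k\eta T$.

We omit the argument $\theta$. As $y_i^t$ maximizes $b_i^t+\sum_{j\ne i}\beta_j^t$ over $K$ and $q_i^t\in K$,
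\[
\ip{b_i^t}{q_i^t-y_i^t}\le\sum_{j\ne i}\ip{\beta_j^t}{y_i^t-q_i^t}\le\sum_j\|\beta_j^t\| .
\]
Therefore $\|b_i^{t+1}\|^2\le\|b_i^t\|^2+2\eta\sum_j\|\beta_j^t\|+\eta^2$. Summing over $t\le\tau$ and using $\eta\le1\le\eta T$,
\[
\|b_i^{\tau+1}\|^2\le2\eta\Lambda+(2k+1)\eta^2T\le7kT\sqrt{\eta T}\le\big(\zeta\eta^2T/k\big)^2 .
\]
The last inequality is equivalent to $T\ge49k^6/(\eta^7\zeta^4)$.
\end{proof}

\paragraph{Feasibility.}
By Lemma~\ref{lem:debt} and \eqref{eq:ball}, for every $I\subseteq[k]$ the point
\[
r_I:=z^\circ+\frac{1-\eta}{\eta^2T}\sum_{j\in I}b_j^{\tau+1}(\theta_j)
\]
lies in $K$. The output $\hat z$ is a convex combination of $x^1,\dots,x^\tau$, $z^\circ$ and $r_{[k]}$, so it is a valid lottery.

\paragraph{Incentives.}
Let labeler $i$ report $\theta'$, and let $\theta_{-i}\sim P_{-i}$. Given $\mathcal F_{t-1}$, both $\theta_{-i}$ and $\xi_{-i}^t$ have law $P_{-i}$. Hence $x^t$ and $y_i^t(\theta')$ have the same conditional law. Since $\{\tau\ge t\}\in\mathcal F_{t-1}$,
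\[
\E\sum_{t\le\tau}x^t=\E\sum_{t\le\tau}y_i^t(\theta').
\]
By the update rule, $b_i^{\tau+1}(\theta')/\eta=\sum_{t\le\tau}\big(q_i^t(\theta')-y_i^t(\theta')\big)$. Substituting both identities into $\hat z$ gives
\begin{equation}\label{eq:interim}
Z_i(\theta')=\frac{1-\eta}T\,\E\sum_{t\le\tau}q_i^t(\theta')+C_i,\qquad
C_i:=\E\Big[\frac{(1-\eta)(T-\tau)}T\,z^\circ+\eta\,r_{[k]\setminus\{i\}}\Big].
\end{equation}
The vector $C_i$ does not depend on $\theta'$. For all samples and all $\theta\in\Theta$, we have $\ip\theta{q_i^t(\theta)}\ge\ip\theta{q_i^t(\theta')}$, because $q_i^t(\theta')\in K_i^t$. Thus $\ip\theta{Z_i(\theta)}\ge\ip\theta{Z_i(\theta')}$. \qed

\subsection{Proof of Theorem~\ref{thm:welfare}}

The main step is a deterministic inequality about the menus.

\begin{lemma}\label{lem:telescope}
Let $\lambda\in[0,1/2]$, $\xi_1,\dots,\xi_k\in\Theta$ and $\beta_1,\dots,\beta_k\in\R^d$. Put $g_i:=\sum_{j<i}\beta_j+2\lambda\sum_{j>i}\xi_j$ and $y:=\opt(\sum_j\beta_j)$. Let $q_i$ maximize $\ip{\xi_i}\cdot$ over $\{z\in K:\ip{g_i}z\ge h(g_i)-\lambda^2\}$. Then
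\[
\sum_i\ip{\beta_i}{q_i-y}\le\sum_i\ip{\xi_i}{q_i}-2\lambda\,h\Big(\sum_i\xi_i\Big)+k\lambda^2 .
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:generous}
h(g_i+2\lambda\xi_i)\le h(g_i)+\ip{\xi_i}{q_i}.
\end{equation}
This is clear for $\lambda=0$. Otherwise let $z:=\opt(g_i+2\lambda\xi_i)$, $u:=\ip{\xi_i}z$ and $p:=(h(g_i)-\ip{g_i}z)/\lambda^2$. The mixture with weight $\min\{1,1/p\}$ on $z$ and the remaining weight on $\opt(g_i)$ lies in the menu. Utilities are nonnegative, so Lemma~\ref{lem:scalar} gives
\[
\ip{\xi_i}{q_i}\ge\min\{1,1/p\}\,u\ge2\lambda u-\lambda^2p=h(g_i+2\lambda\xi_i)-h(g_i),
\]
which is \eqref{eq:generous}. Next, since $q_i$ lies in the menu,
\begin{equation}\label{eq:restrictive}
h(g_i+\beta_i)\ge\ip{g_i+\beta_i}{q_i}\ge h(g_i)-\lambda^2+\ip{\beta_i}{q_i}.
\end{equation}
For $0\le i\le k$, let $G_i:=\sum_{j\le i}\beta_j+2\lambda\sum_{j>i}\xi_j$. Then $G_i=g_i+\beta_i$ and $G_{i-1}=g_i+2\lambda\xi_i$. Subtracting \eqref{eq:generous} from \eqref{eq:restrictive} yields
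\[
h(G_i)-h(G_{i-1})\ge\ip{\beta_i}{q_i}-\ip{\xi_i}{q_i}-\lambda^2 .
\]
Sum over $i$, and use $h(G_k)=\sum_i\ip{\beta_i}y$ and $h(G_0)=2\lambda h(\sum_i\xi_i)$.
\end{proof}

\paragraph{Growth of the debts.}
We continue to condition on $\lambda$. Let $(\theta_1,\dots,\theta_k)\sim P$ be independent of the samples, and define
\[
\Phi_t:=\sum_i\E\|b_i^t(\theta_i)\|^2,\qquad R_t:=\sum_i\E\ip{\theta_i}{q_i^t(\theta_i)},\qquad\nu:=2\lambda\OPT-\lambda^2 .
\]
Apply Lemma~\ref{lem:telescope} to $\xi^t$ and $\beta^t$. In that application, $q_i=q_i^t(\xi_i^t)$ and $y=y_i^t(\xi_i^t)$ for every $i$.

The functions $b_i^t$, $q_i^t$ and $y_i^t$ are determined by $\mathcal F_{t-1}$ and $\xi_{-i}^t$. As $P$ is a product distribution, they are independent of $\xi_i^t$. We may therefore replace $\xi_i^t$ by $\theta_i$ in the expectation of the $i$-th summand on either side of the lemma. Since $\E\,h(\sum_i\xi_i^t)=k\,\OPT$, we get
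\[
\sum_i\E\ip{b_i^t(\theta_i)}{q_i^t(\theta_i)-y_i^t(\theta_i)}\le R_t-k\nu .
\]
Expanding the square in the update rule now gives
\begin{equation}\label{eq:drift}
\Phi_{t+1}\le\Phi_t+2\eta(R_t-k\nu)+k\eta^2 .
\end{equation}

\paragraph{The promises have high welfare.}
Sum \eqref{eq:drift} over $t\le T$. Since $\Phi_1=0$ and $\Phi_{T+1}\ge0$,
\begin{equation}\label{eq:promised}
\frac1{kT}\sum_{t=1}^TR_t\ge\nu-\frac\eta2 .
\end{equation}

\paragraph{The cutoff is rarely reached.}
We have $R_t\le k$, $\nu\ge-1/4$ and $\eta\le1$, so \eqref{eq:drift} gives $\Phi_t\le4k\eta T$ for $t\le T$. The vector $\beta_j^t$ has the same law as $b_j^t(\theta_j)$. By Cauchy--Schwarz,
\[
\E\,S_T\le\sum_{t=1}^T\sqrt{k\Phi_t}\le2kT\sqrt{\eta T}=\eta\Lambda .
\]
Markov's inequality gives $\Pr(\tau<T)\le\Pr(S_T>\Lambda)\le\eta$.

\paragraph{Welfare.}
The vector $C_i$ in \eqref{eq:interim} is a nonnegative combination of points of $K$, so $\ip\theta{C_i}\ge0$ for all $\theta\in\Theta$. Every promise has value in $[0,1]$. By \eqref{eq:interim} and \eqref{eq:promised}, the welfare given $\lambda$ is at least
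\[
(1-\eta)\Big(\frac1{kT}\sum_{t=1}^TR_t-\Pr(\tau<T)\Big)\ge\nu-\frac52\eta .
\]
It remains to average over $\lambda$. By its choice, $\nu=f(\hat w)+2\lambda(\OPT-\hat w)$. As $f$ is $1$-Lipschitz and $2\lambda\le1$, we have $\nu\ge f(\OPT)-2|\hat w-\OPT|$. Finally, $\hat w$ is an average of $T$ independent variables in $[0,1]$ with mean $\OPT$, so $2\,\E|\hat w-\OPT|\le1/\sqrt T\le\eta$. The welfare is thus at least $f(\OPT)-\frac72\eta\ge f(\OPT)-\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:population}}

Theorems~\ref{thm:bic} and~\ref{thm:welfare} apply conditionally on each $\omega$. The incentive inequality is preserved when we average over any belief about $\omega$. Let $\OPT^\omega$ be the optimal welfare under $P^\omega$. Since $f$ is convex, $\E f(\OPT^\omega)\ge f(\E\,\OPT^\omega)=f(\OPT)$. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}

\paragraph{Estimation.}
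We use the standard argument (see \cite{zhu}), in expectation. Fix a labeler $i$ with type $\theta$. Let $\mathcal L$ be the average negative log-likelihood of her truthful labels, and let $\hat\theta$ minimize it over the convex set $\Theta_B$. On this set, $\nabla^2\mathcal L\succeq\gamma\Sigma_i$. Therefore
\[
0\ge\mathcal L(\hat\theta)-\mathcal L(\theta)\ge\ip{\nabla\mathcal L(\theta)}{\hat\theta-\theta}+\frac\gamma2\|\hat\theta-\theta\|_{\Sigma_i}^2 ,
\]
which implies $\|\hat\theta-\theta\|_{\Sigma_i}\le\frac2\gamma\|\nabla\mathcal L(\theta)\|_{\Sigma_i^{-1}}$. The gradient equals $\frac1n\sum_j\epsilon_jv^{i,j}$, where the $\epsilon_j$ are independent and centered, with variance at most $1/4$. Hence $\E\|\nabla\mathcal L(\theta)\|_{\Sigma_i^{-1}}^2\le d/(4n)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mle}
\E\max_{z\in K}|\ip{\hat\theta-\theta}z|\le\Delta_i .
\end{equation}

\paragraph{Incentives.}
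Let $\hat P_i$ be the law of the truthful MLE when $\theta_i\sim P_i$. The truthful reports and the samples given to Algorithm~\ref{alg} follow the product prior $\hat P$, so Theorem~\ref{thm:bic} applies to the interim outcomes $Z_i$ under $\hat P$. Any labeling strategy produces some estimate $\theta'\in\Theta$, and $\ip{\hat\theta}{Z_i(\theta')-Z_i(\hat\theta)}\le0$. It follows that
\[
\ip\theta{Z_i(\theta')-Z_i(\hat\theta)}\le\ip{\theta-\hat\theta}{Z_i(\theta')-Z_i(\hat\theta)}\le2\max_{z\in K}|\ip{\theta-\hat\theta}z| .
\]
By \eqref{eq:mle}, the expected gain is at most $2\Delta_i$.

\paragraph{Welfare.}
Let $\bar\Delta:=\frac1k\sum_i\Delta_i$. By \eqref{eq:mle}, the optimal welfare under $\hat P$ is within $\bar\Delta$ of $\OPT$. Theorem~\ref{thm:welfare} and the Lipschitz property of $f$ show that the welfare measured with the estimates is at least $f(\OPT)-\bar\Delta-\varepsilon$. Measuring it with the true types loses at most another $\bar\Delta$, again by \eqref{eq:mle}. \qed

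\end{document}
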